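# The Optimal Breakdown Point of Theil-Sen Estimators and Convex U-Estimates in a Multiple Linear Regression Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we determine how robust a regression estimator can be if it minimizes a convex U-statistic of order $m$, as the multivariate Theil-Sen estimators do. The kernel may be any Borel function of the covariates and residuals of $m$ observations that is convex and Lipschitz in the parameter. Breakdown is measured at the worst sample in general position. With $p$ covariates and an intercept, the largest asymptotic breakdown point is $0$ for $m\le p$, is $1-2^{-1/(p+1)}$ for $m=p+1$, and is $1/2$ for $m\ge p+2$. The Theil-Sen estimator is therefore optimal at its own order, and one more observation in the kernel removes the dependence on the dimension. For nonnegative, uniformly Lipschitz kernels that are absolutely homogeneous in the residuals, the optimum is $(1+o(1))\min\{1/2,\,1-p/m\}$ as $m-p\to\infty$. A spatial median of regression and scale equivariant subsample fits can have asymptotic breakdown point $1/2$ if and only if $m\ge 2p+3$. The two estimators we construct are asymptotically normal for symmetric errors with a bounded density and independent covariates with a density and a finite mean.

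*AMS 2000 subject classification:* primary 62G35; 62J05.

*Key words:* breakdown point; convexity; multiple linear regression; Ramsey's theorem; spatial median; U-statistic.

## 1 Introduction

The median of pairwise slopes, due to Theil (1950) and Sen (1968), tolerates a fraction $1-2^{-1/2}=29.3\%$ of arbitrary observations. Oja and Niinimaa (1984) and Zhou and Serfling (2008) carried the idea to $p$ covariates. Dang, Peng, Wang and Zhang (2008) defined the multivariate Theil-Sen estimator (MTSE) of order $m\ge p+1$ as the spatial median of the least squares fits to all subsamples of size $m$. They showed that its asymptotic breakdown point (BP) is at least $1-2^{-1/m}$. This guarantee is largest at $m=p+1$, where it is about $(\log 2)/(p+1)$, and it falls as $m$ is raised to gain efficiency. Their asymptotic theory covers much more than the MTSE: it applies to estimators that optimize a U-statistic with a general convex (in their sign convention, concave) kernel. One may ask whether another kernel of the same order would be more robust.

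The results we know of concern particular families. Maronna, Bustos and Yohai (1979) found that the BP of generalized M-estimators deteriorates with the dimension. Naranjo and Hettmansperger (1994) studied the robustness of the weighted rank estimators of Sievers (1983). For fixed designs, He, Jurečková, Koenker and Portnoy (1990) and Ellis and Morgenthaler (1992) treated least absolute deviations, and Mizera and Müller (1999) treated M-estimators. A BP of $1/2$ is attained by the repeated median of Siegel (1982) and the least median of squares of Rousseeuw (1984), but neither is defined by a convex criterion. The high-breakdown rank estimator of Chang, McKean, Naranjo and Sheather (1999) has a convex criterion, with weights taken from an initial high-breakdown fit. We have found no earlier bound that covers all kernels of a given order.

In this article, we optimize over all Borel kernels that depend on the covariates and residuals of a subsample and are convex and Lipschitz in the parameter. We measure the BP at the worst sample in general position, which is the sense in which the guarantee for the MTSE holds. The optimal asymptotic BP is

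$$0\quad (m\le p),\qquad 1-2^{-1/(p+1)}\quad (m=p+1),\qquad 1/2\quad (m\ge p+2).$$

In particular, no such kernel on pairs improves on $29.3\%$ in a simple linear regression. The value $1/2$ is attained by a small change to the MTSE. The resulting criterion is convex and needs no initial fit.

That estimator is not scale equivariant, and we shall show that scale equivariance has a price. For nonnegative, uniformly Lipschitz kernels that are absolutely homogeneous in the residuals, the optimal BP is $(1+o(1))\min\{1/2,1-p/m\}$ as $m-p\to\infty$. This rate is attained by a spatial median of suitably chosen least squares fits. Among spatial medians of regression and scale equivariant subsample fits, the least order that allows BP $1/2$ is exactly $2p+3$. For $p=10$ and $m=23$, the guarantee rises from $3\%$ for the MTSE to $50\%$.

The upper bounds rest on two observations. Any $p$ covariate vectors lie on a hyperplane, so a kernel that sees at most $p$ points of a cluster cannot tell that the cluster is nearly flat. Moreover, Ramsey's theorem yields samples on which the kernel gives nearly equal weight to all subsamples of a given type. The latter device is familiar from lower bounds in computer science; see, e.g., Yao (1981).

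Section 2 defines the classes of kernels and the two proposed estimators, and Section 3 bounds their BP from below. Section 4 proves that the Theil-Sen value is optimal. Section 5 treats scale equivariance, and Section 6 asymptotic normality. The two longest proofs are in the appendix.

## 2 Convex U-Estimates and the Proposed Estimators

In this section, we fix the framework and introduce two estimators. Consider the model

$$y_i=x_i^\top\theta+\epsilon_i,\qquad i=1,\dots,n,$$

where $x_i\in\mathbb R^d$ has first coordinate $1$, $d=p+1\ge2$, and $\theta=(\alpha,\beta^\top)^\top$. We call $\beta$ the slope part of $\theta$. A sample is written $(X,y)$. It is in *general position* if any $d$ rows of $X$ are linearly independent. A subscript $S$ selects the rows indexed by $S$. Throughout, $n\ge\max\{m,d\}$ and $q=m-p$.

**Definition 1.** *A **kernel** of order $m$ is a Borel function $g(X,r)$ of an $m\times d$ design $X$ and a vector $r\in\mathbb R^m$, invariant under simultaneous permutations of their rows, such that $\theta\mapsto g(X,r-X\theta)$ is convex and Lipschitz for every $(X,r)$. The Lipschitz constant may depend on $(X,r)$. A **convex U-estimate** is a minimizer of*

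$$U_n(\theta)=\binom nm^{-1}\sum_{|S|=m}g(X_S,\,y_S-X_S\theta).$$

We consider three classes $\mathcal K_m\supset\mathcal S_m\supset\mathcal M_m$.

* $\mathcal K_m$ consists of all kernels of order $m$.
* $\mathcal S_m$ consists of the kernels with $g\ge0$, with $g(X,cr)=|c|\,g(X,r)$ for all real $c$, and with a Lipschitz constant that is bounded over all $(X,r)$. We normalize this bound to $1$.
* $\mathcal M_m$, for $m\ge d$, consists of the averages of $\|h(X,r)\|$ over the $m!$ orders of the rows, where $h$ is a Borel map into $\mathbb R^d$ with
$$h(X,cr+X\theta)=c\,h(X,r)+\theta,\qquad c\in\mathbb R,\ \theta\in\mathbb R^d .$$
The map $h$ is defined for $X$ in a Borel set containing all designs in general position, and the term is taken to be zero for other $X$. The estimate is the spatial median of the subsample fits $h$.

The MTSE is the member of $\mathcal M_m$ in which $h$ is the least squares fit. The class $\mathcal K_m$ also contains weighted least absolute deviations ($m=1$) and weighted rank estimators ($m=2$) with fixed weight functions. For $p=1$, the kernel $|r_1-r_2|$ divided by the distance between the two covariates gives the Theil-Sen slope. Weights estimated from the whole sample are not covered. A kernel can ignore some of its arguments before it is symmetrized, so each class of estimators grows with $m$.

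**Breakdown point.** We use the replacement BP of Donoho and Huber (1983), worded so as to include kernels that ignore the intercept.

**Definition 2.** *A kernel **resists** $k$ replacements at sample size $n$ if, for every sample in general position, there is $R<\infty$ such that after any $k$ or fewer observations are replaced by arbitrary ones,*

*(i) $U_n$ has a minimizer with $\|\theta\|\le R$, and*

*(ii) every minimizer of $U_n$ has $\|\beta\|\le R$.*

*Let $\mathrm{BP}_n(g)$ be the least $k$ that is not resisted, divided by $n$. Let $\mathrm{BP}(g)=\limsup_n\mathrm{BP}_n(g)$, and for a class $\mathcal C$ let $\mathrm{BP}(\mathcal C)=\sup_{g\in\mathcal C}\mathrm{BP}(g)$.*

For $B\subset\{1,\dots,n\}$, let $r^B$ be the vector $r$ with its entries outside $B$ set to zero. The usual equivariance argument (Rousseeuw and Leroy, 1987) shows that no kernel resists $k\ge n/2$ replacements. Indeed, let $r=Xu$, where $u$ has nonzero slope part, and let $|B|=k$. The response vectors $tr^B$ and $tr^B-tr$ both have at most $k$ nonzero entries, while their minimizers differ by $tu$. Hence $\mathrm{BP}(g)\le1/2$.

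Let $K$ be the number of elements of a fixed $k$-set that fall in a uniformly chosen $m$-subset of $\{1,\dots,n\}$. If $k/n\to\varepsilon$, then $K$ tends in law to $\mathrm{Bin}(m,\varepsilon)$. For $1\le j\le m$, let $b_m(j)$ be the value of $\varepsilon$ at which $\mathbb P(\mathrm{Bin}(m,\varepsilon)\ge j)=1/2$. A binomial law with integer mean has that mean as its median (Kaas and Buhrman, 1980), so

$$(j-1)/m\le b_m(j)\le j/m. \tag{1}$$

**The proposed estimators.** Call a set $I$ of at least $p+2$ observations *admissible* if $X_{I\setminus\{i\}}$ has rank $d$ for each $i\in I$. Let $\hat\theta_I$ be the least squares fit to $I$, and let

$$P_I=\sum_{i\in I}\big(y_i-x_i^\top\hat\theta_{I\setminus\{i\}}\big)^2$$

be the prediction sum of squares of Allen (1974). It does not change when $X\theta$ is added to $y$.

For $m\ge p+2$ and $\kappa>0$, the first estimator minimizes

$$\sum_{|S|=m,\ S\text{ admissible}}\Big(\|\theta-\hat\theta_S\|^2+\kappa^2P_S^2\Big)^{1/2}. \tag{2}$$

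We denote its kernel by $g_\kappa$. It is nonnegative and has Lipschitz constant $1$, but it is not homogeneous. At $\kappa=0$ the summands are those of the MTSE.

For $p+2\le m\le2p+3$, the second estimator is the spatial median of the fits

$$h^\circ(X_S,y_S)=\hat\theta_{I^*},\qquad I^*=\arg\min\{P_I:\ I\subset S,\ |I|=p+2,\ I\text{ admissible}\}. \tag{3}$$

Ties are broken by the order of the rows, and $S$ is omitted if it contains no admissible $I$. We denote this kernel by $g^\circ$; it belongs to $\mathcal M_m$. Selecting the best-fitting subset is the idea behind least trimmed squares (Rousseeuw, 1984). Here the selection is made inside each subsample, and the criterion in $\theta$ stays convex.

## 3 Robustness of the Proposed Estimators

In this section, we first show that a single retained observation is almost always enough to expose a large fit. The BP of both estimators then follows by counting.

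**Lemma 1.** *Fix a sample in general position and an integer $l\ge p+2$. There is a constant $C$ such that, however observations are replaced, all but at most $2p\binom n{l-1}$ of the admissible $l$-sets $I$ containing a retained observation satisfy*

$$\|\hat\theta_I\|\le C\big(1+P_I^{1/2}\big). \tag{4}$$

**Proof.** By general position and compactness, there is $c>0$ such that, for every unit vector $u$, at most $p$ of the original rows have $|x_i^\top u|<c$.

Fix an $(l-1)$-set $J$ of the modified sample for which $X_J$ has rank $d$. Let $\lambda$ be the largest eigenvalue of $G=(X_J^\top X_J)^{-1}$, with unit eigenvector $u_1$. Write $\hat\theta_J=\|\hat\theta_J\|u_2$ with $\|u_2\|=1$. All but at most $2p$ retained indices $i\notin J$ have $|x_i^\top u_1|\ge c$ and $|x_i^\top u_2|\ge c$.

For such an $i$, put $I=J\cup\{i\}$ and $e=y_i-x_i^\top\hat\theta_J$. Then $c\|\hat\theta_J\|\le|y_i|+|e|$, and the updating formula for least squares gives

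$$\|\hat\theta_I-\hat\theta_J\|=\frac{\|Gx_i\|\,|e|}{1+x_i^\top Gx_i}\le\frac{\lambda\|x_i\|\,|e|}{\lambda c^2}=\frac{\|x_i\|\,|e|}{c^2}.$$

Since $|e|\le P_I^{1/2}$ and $(x_i,y_i)$ is an original observation, (4) follows. There are at most $\binom n{l-1}$ choices of $J$. □

We call the sets for which (4) fails *exceptional*.

**Theorem 1.** *(Breakdown points of the proposed estimators.)*

*(a) Let $m\ge p+2$ and $\kappa>0$. Then $g_\kappa$ resists $k$ replacements whenever*
$$\binom{n-k}m>\binom km+2p\binom n{m-1}.$$
*In particular, $\mathrm{BP}_n(g_\kappa)=1/2-O(1/n)$ for fixed $m$ and $p$.*

*(b) Let $p+2\le m\le2p+3$. Then $\liminf_n\mathrm{BP}_n(g^\circ)\ge b_m(q-1)$. For $m=2p+3$ this bound is $1/2$.*

**Proof.** Below, $C$ denotes constants that do not depend on the replaced observations. In each part we show that $U_n(\theta)>U_n(0)$ outside a fixed ball, so that minimizers exist and all lie in that ball.

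(a) Let $\rho_S(\theta)$ be the summand in (2). If $S$ consists of retained observations, it is admissible and $\rho_S(\theta)-\rho_S(0)\ge\|\theta\|-C$. If $S$ is admissible, contains a retained observation and is not exceptional, then

$$\rho_S(\theta)-\rho_S(0)\ge\kappa P_S-\big(\|\hat\theta_S\|^2+\kappa^2P_S^2\big)^{1/2}\ge-\min\Big\{\|\hat\theta_S\|,\ \frac{\|\hat\theta_S\|^2}{2\kappa P_S}\Big\}\ge-C.$$

The last step uses (4), with the first term of the minimum when $P_S\le1$ and the second when $P_S>1$. At most $\binom km+2p\binom n{m-1}$ admissible sets remain, and each has $\rho_S(\theta)-\rho_S(0)\ge-\|\theta\|$. Under the stated condition, the sum over $S$ is at least $\|\theta\|-C$.

For $k<n/2$ we have $\binom{n-k}m-\binom km\ge(n/2-k-1)\binom{\lfloor n/2\rfloor}{m-1}$. For large $n$, the condition therefore holds once $n/2-k$ exceeds a constant depending on $m$ and $p$.

(b) Suppose $S$ contains at least $p+2$ retained observations. Then it contains at most $p+1$ replaced ones, so $I^*$ contains a retained observation. Also, $P_{I^*}$ is at most the largest value of $P_I$ over the $(p+2)$-sets of the original sample. By Lemma 1, $\|h^\circ\|\le C$ unless $S$ contains an exceptional $(p+2)$-set, and this happens for a proportion $O(1/n)$ of all $S$.

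Thus a proportion at least $\mathbb P(K\le q-2)-O(1/n)$ of the terms of $U_n$ increase by at least $\|\theta\|-C$ between $0$ and $\theta$. The others decrease by at most $\|\theta\|$. If $k/n\to\varepsilon<b_m(q-1)$, the proportion eventually exceeds $1/2$. For $m=2p+3$ we have $q-1=(m+1)/2$, so $b_m(q-1)=1/2$ by symmetry. □

## 4 Optimality of the Theil-Sen Breakdown Point

In this section, we bound the BP of every kernel of order at most $p+1$. The MTSE resists $k$ replacements when $2\binom{n-k}m>\binom nm$, because more than half of its fits are then unchanged. At order $p+1$, the next theorem shows that, for $k\ge m$, nothing better is possible except in the case of equality.

**Theorem 2.** *(Upper bounds for small orders.) Let $g\in\mathcal K_m$.*

*(a) If $m\le p$, then $g$ does not resist one replacement.*

*(b) If $m=p+1$ and $g$ resists $k\ge m$ replacements at sample size $n$, then $2\binom{n-k}m\ge\binom nm$.*

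Together with Theorem 1(a), this gives the optimal BP at every order.

**Corollary 1.** *For all $p\ge1$ and $m\ge1$,*

$$\mathrm{BP}(\mathcal K_m)=\begin{cases}0,&m\le p,\\ 1-2^{-1/(p+1)},&m=p+1,\\ 1/2,&m\ge p+2.\end{cases}$$

*The second value is attained by the MTSE and the third by (2).*

**Remark 1.** *Theorem 2 holds at each fixed $n$, so it also covers kernels that change with $n$. It is a statement about the worst sample. A kernel may do better at a particular, well spread design.*

**Recession functions.** For a kernel of any order and $T>0$, set

$$F_T(X,r;u)=\frac{g(X,r+TXu)-g(X,r)}T,\qquad w(X,r;u)=\lim_{T\to\infty}F_T(X,r;u).$$

By convexity, $F_T$ increases to $w$. The limit is finite, is sublinear in $u$, and is unchanged when $X\theta$ is added to $r$ (Rockafellar, 1970, Section 8). Consequently

$$-w(X,r;-u)\le F_T(X,r;u)\le w(X,r;u). \tag{5}$$

If $g$ resists $k\ge0$ replacements, $(X,y)$ is in general position, and $u$ has nonzero slope part, then

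$$\sum_{|S|=m}w(X_S,y_S;u)>0. \tag{6}$$

Otherwise (5) would make $U_n(\theta-tu)$ nonincreasing in $t$, and the slopes of the minimizers would be unbounded.

Now let $m\le d$, and suppose $X_S$ has full row rank. Then $r\mapsto g(X_S,r)$ is convex and Lipschitz on all of $\mathbb R^m$. Hence

$$N_S(r)=\lim_{t\to\infty}\frac{g(X_S,tr)+g(X_S,-tr)}t$$

is a seminorm that depends only on $X_S$. Let $\ell_S=\sup_{\|r\|\le1}N_S(r)$, with $\ell_S=\infty$ if the rows are dependent. This is a Borel function of $X_S$. For $r\in\mathbb R^n$, put $\mathcal N(r)=\sum_SN_S(r_S)$. The following condition is the analog of the known one for least absolute deviations (He *et al.*, 1990; Ellis and Morgenthaler, 1992).

**Lemma 2.** *Let $m\le d$, and let $g$ resist $k$ replacements. If $X$ is in general position, $r=Xu$ and $|B|\le k$, then*

$$\mathcal N(r^B)\le\mathcal N(r-r^B).$$

*If the slope part of $u$ is nonzero, then also $\mathcal N(r)>0$.*

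**Proof.** The sample $(X,tr^B)$ arises from $(X,0)$ by at most $k$ replacements. So it has a minimizer that stays bounded as $|t|\to\infty$. Comparing this minimizer with $tu$ gives

$$\sum_Sg\big(X_S,t(r^B)_S\big)\le\sum_Sg\big(X_S,-t(r-r^B)_S\big)+O(1).$$

Add the inequalities for $t$ and $-t$, divide by $t$, and let $t\to\infty$. The last claim is (6), applied to $u$ and to $-u$. □

**Nearly flat designs.** Let $V$ be an $n\times p$ matrix whose first column consists of ones and any $p$ of whose rows $v_i^\top$ are linearly independent. For $\gamma\in\mathbb R^p$ and $\sigma\in\mathbb R^n$, define

$$X(\gamma,\sigma)=[\,V,\ V\gamma+\sigma\,],\qquad u_\gamma=(-\gamma^\top,1)^\top .$$

Then $X(\gamma,\sigma)u_\gamma=\sigma$. For a $d$-set $S$,

$$\det X_S(\gamma,\sigma)=\sum_{i\in S}c_{S,i}\,\sigma_i, \tag{7}$$

where the $c_{S,i}$ are signed $p\times p$ minors of $V$ and hence nonzero. For a set $I$ with $|I|\le p$, let $V_I^+$ be the Moore-Penrose inverse of $V_I$, which is a right inverse. Then

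$$X_I(\gamma,\sigma)=X_I(\gamma+V_I^+\sigma_I,\,0). \tag{8}$$

So on at most $p$ rows, a change of $\sigma$ is a translation of $\gamma$. We combine this with a standard consequence of Lusin's theorem: if $f$ is measurable and finite almost everywhere on $\mathbb R^p$, then $f(\cdot+t)\to f$ in measure on bounded sets as $t\to0$.

**Proof of Theorem 2(a).** Suppose $g$ resists one replacement. Fix an index $j$, and let $\mathbf e_j$ be the $j$th unit vector of $\mathbb R^n$. Let $\sigma\to\mathbf e_j$ through vectors with $\sigma_j=1$ for which all determinants (7) are nonzero. Lemma 2 with $B=\{j\}$ gives, at the design $X(\gamma,\sigma)$ and for every $\gamma$,

$$\sum_SN_S\big((\mathbf e_j)_S\big)\le\|\sigma-\mathbf e_j\|\sum_S\ell_S .$$

Since $m\le p$, (8) applies to every $S$. As functions of $\gamma$, the terms of both sums therefore converge in measure to their finite values at $X(\gamma,\mathbf e_j)$. Hence $N_S((\mathbf e_j)_S)=0$ at $X(\gamma,\mathbf e_j)$ for almost every $\gamma$.

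The map $\gamma\mapsto V_S\gamma$ is onto $\mathbb R^m$. It follows that $N_S((\mathbf e_j)_S)=0$ at the design $[V,s]$ for almost every $s\in\mathbb R^n$. This holds for all $j$ and $S$, so the seminorm $\mathcal N$ vanishes identically at almost every such design. This contradicts the last claim of Lemma 2. □

The proof of Theorem 2(b) is in the appendix.

## 5 The Price of Scale Equivariance

In this section, we show that the jump to $1/2$ at order $p+2$ becomes a gradual rise in the class $\mathcal S_m$. We then find the least order at which a spatial median reaches $1/2$. Write $\pi_i=\mathbb P(K=i)$. The event $K\ge q$ means that a subsample has at most $p$ retained observations.

**Theorem 3.** *(Upper bounds under scale equivariance.) Let $m\ge p+1$, and suppose $g\in\mathcal S_m$ resists $k\ge m$ replacements at sample size $n$. Then*

$$\sum_{j\ge q}\frac{\pi_j}{j+1}\le\max_{i<q}\pi_i. \tag{9}$$

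*If $g\in\mathcal M_m$, then also $\mathbb P(K\ge q)\le1/2$.*

The proof is in the appendix.

**Corollary 2.** *There is an absolute constant $C$ such that, for all $p\ge1$ and $m\ge p+1$,*

$$\min\Big\{\frac12,\frac{q-2}m\Big\}\le\mathrm{BP}(\mathcal M_m)\le\mathrm{BP}(\mathcal S_m)\le\min\Big\{\frac12,\frac{q+C\sqrt{q\log(2q)}}m\Big\}.$$

*Hence both optima are $(1+o(1))\min\{1/2,1-p/m\}$ as $m-p\to\infty$, uniformly in $p$. For $p+2\le m\le2p+3$ we have more precisely*

$$b_m(q-1)\le\mathrm{BP}(\mathcal M_m)\le b_m(q).$$

**Proof.** The lower bounds follow from Theorem 1(b), from (1), and from the growth of the classes with $m$.

For the upper bounds, let $0<\varepsilon<\mathrm{BP}(g)$. Then $g$ resists $\lfloor\varepsilon n\rfloor$ replacements for infinitely many $n$. So the conclusions of Theorem 3 hold with $K\sim\mathrm{Bin}(m,\varepsilon)$. For $g\in\mathcal M_m$ this gives $\varepsilon\le b_m(q)$.

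For $g\in\mathcal S_m$, put $\mu=m\varepsilon$ and suppose $\mu>q$. By Jensen's inequality, (9) and Chernoff's bound,

$$\frac1{\mu+1}\le\mathbb E\frac1{K+1}\le2\,\mathbb P(K<q)\le2\exp\Big\{-\frac{(\mu-q)^2}{2\mu}\Big\}.$$

Thus $(\mu-q)^2\le2\mu\log(2\mu+2)$. If $\mu\le2q$, this yields $\mu-q\le2\sqrt{q\log(4q+2)}$. If $\mu>2q$, it yields $\mu\le8\log(2\mu+2)$, so $\mu$ is at most an absolute constant. □

**Remark 2.** *At order $p+2$, Corollary 2 gives $\mathrm{BP}(\mathcal S_{p+2})=O(1/p)$, whereas $\mathrm{BP}(g_\kappa)=1/2$. Homogeneity is the only requirement of $\mathcal S_m$ that $g_\kappa$ fails. We do not determine the exact values of $\mathrm{BP}(\mathcal S_m)$ or $\mathrm{BP}(\mathcal M_m)$ for $p+2\le m\le2p+2$.*

**Theorem 4.** *(The least order for a spatial median.) There is a kernel $g\in\mathcal M_m$ with $\mathrm{BP}(g)=1/2$ if and only if $m\ge2p+3$.*

**Proof.** Sufficiency is Theorem 1(b). For necessity we may take $m=2p+2$. Suppose $g$, built from the fit $h$, resists $k$ replacements along a sequence of sample sizes with $k/n\to1/2$.

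Fix $\theta_0\ne\theta_1$ with midpoint $\bar\theta$. Draw $n$ independent standard normal covariate vectors. Give $n-k$ of them the response $x_i^\top\theta_0$ and the others the response $x_i^\top\theta_1$. For each $t>0$, the sample $(X,t(y-X\theta_0))$ arises from $(X,0)$ by $k$ replacements. By equivariance, $U_n$ for the sample $(X,y)$ has a minimizer within $R/t$ of $\theta_0$. So $\theta_0$ is itself a minimizer, and $U_n(\theta_0)-U_n(\bar\theta)\le0$.

For $I\subset\{1,\dots,m\}$, let $h_I$ be the value of $h$ at $m$ independent normal covariate vectors, with responses on the plane $\theta_1$ for indices in $I$ and on the plane $\theta_0$ otherwise. Take expectations in the last inequality and let $n\to\infty$. All $2^m$ patterns $I$ become equally likely, so

$$\sum_I\mathbb E\big(\|h_I-\theta_0\|-\|h_I-\bar\theta\|\big)\le0 .$$

Exchanging the sizes of the two groups gives the same inequality with $\theta_1$ in place of $\theta_0$. Adding the two,

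$$\sum_I\mathbb E\big(\|h_I-\theta_0\|+\|h_I-\theta_1\|-2\|h_I-\bar\theta\|\big)\le0 .$$

Each integrand is nonnegative, and it vanishes only if $h_I$ lies on the line through $\theta_0$ and $\theta_1$. So $h_I$ lies on that line almost surely.

When $|I|=p+1$ and the design is in general position, the map from $(\theta_0,\theta_1)$ to the $m$ responses is a linear bijection. By Fubini's theorem, for almost every subsample $(X,y)$, the point $h(X,y)$ lies on the line through the exact fits $\hat\theta_I$ and $\hat\theta_{I^c}$, for every $I$ with $|I|=p+1$.

We exhibit an open set of subsamples on which these lines have no common point. Take four observations with first covariate $t=0,1,2,4$, other covariates zero, and response $t^2$. For $j=2,\dots,p$, add two copies of the observation whose covariate vector is the $j$th unit vector and whose response is zero. Put one copy in each half, and split the first four observations into pairs in the three possible ways. In the coordinates $(\alpha,\beta_1)$, the three lines project to

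$$\beta_1=1-\tfrac58\alpha,\qquad\beta_1=2-\tfrac34\alpha,\qquad\beta_1=4+\tfrac12\alpha .$$

The first two meet only at $(8,-4)$, which is not on the third. This persists under small perturbations of the subsample, a contradiction. □

## 6 Asymptotic Normality

In this section, we show that both proposed estimators have the usual large sample behavior. The first can be brought as close as desired to the MTSE in asymptotic covariance.

**Theorem 5.** *Suppose the pairs $(x_i,\epsilon_i)$ are i.i.d., the $p$ covariates have a joint density and a finite mean, and $\epsilon_i$ is independent of $x_i$ and symmetric about zero with a bounded density. Let $\hat\theta_n$ be the estimator (2) with fixed $\kappa\ge0$, or the spatial median of the fits (3). Then $\sqrt n(\hat\theta_n-\theta)$ is asymptotically normal with mean zero. The asymptotic covariance $\Sigma_\kappa$ of (2) tends, as $\kappa\to0$, to the asymptotic covariance $\Sigma_0$ of the MTSE of the same order.*

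**Proof.** By equivariance, take $\theta=0$. The kernel is an average over row orders of $\rho(t)=(\|t-h\|^2+a^2)^{1/2}$, where $(h,a)$ is $(\hat\theta_S,\kappa P_S)$ or $(h^\circ,0)$. Changing the signs of all errors negates $h$ and preserves $a$. Hence $\mathbb E\nabla\rho(0)=0$.

For a set $I$ of at least $d$ observations, $\|\hat\theta_I\|\ge\|O^\top\epsilon_I\|/\|X_I\|$, where the columns of $O$ form an orthonormal basis of the column space of $X_I$. By the Cauchy-Binet formula, some $d\times d$ minor of $O$ has absolute value at least $\binom{|I|}d^{-1/2}$. So, given $X_I$, the vector $O^\top\epsilon_I$ has a density on $\mathbb R^d$ with a bound that does not depend on $X_I$. As $d\ge2$, this gives $\mathbb E\|\hat\theta_I\|^{-1}<\infty$. Since $h$ is one of finitely many such fits, it has a density and $\mathbb E\|h\|^{-1}<\infty$. It follows that

$$D=\mathbb E\nabla^2\rho(0)=\mathbb E\Big\{\frac1{\rho(0)}\Big(I_d-\frac{hh^\top}{\rho(0)^2}\Big)\Big\}$$

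is finite and positive definite.

The gradient $\nabla\rho(t)$ consists of the first $d$ coordinates of the unit vector in the direction of $(t-h,a)$. By convexity, the remainder $\Delta(t)=\rho(t)-\rho(0)-t^\top\nabla\rho(0)$ therefore satisfies

$$0\le\Delta(t)\le2\|t\|\min\{1,\|t\|/\|h\|\}.$$

Dominated convergence gives $n\,\mathbb E\Delta(t/\sqrt n)\to t^\top Dt/2$ and $n\,\mathbb E\Delta(t/\sqrt n)^2\to0$. The variance of a U-statistic is at most $m/n$ times that of its kernel. Hence, for each $t$,

$$n\{U_n(t/\sqrt n)-U_n(0)\}=\sqrt n\,t^\top\nabla U_n(0)+\tfrac12t^\top Dt+o_P(1).$$

For convex random functions, such a pointwise expansion with $D$ positive definite and a tight linear term implies the corresponding expansion of the minimizers (Hjort and Pollard, 1993). Thus $\sqrt n\,\hat\theta_n=-D^{-1}\sqrt n\,\nabla U_n(0)+o_P(1)$.

The central limit theorem of Hoeffding (1948) now gives asymptotic normality with covariance $m^2D^{-1}WD^{-1}$. Here $W$ is the covariance of the conditional expectation of the symmetrized $\nabla\rho(0)$ given one observation. As $\kappa\to0$, both $\nabla\rho(0)$ and $\nabla^2\rho(0)$ converge, and they are dominated by $1$ and $\|h\|^{-1}$. So $\Sigma_\kappa\to\Sigma_0$. □

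**Remark 3.** *For $m\ge p+2$, every efficiency below that of the MTSE is thus compatible with a convex criterion and BP $1/2$. This says nothing about the size of the bias, and the radius $R$ obtained in Theorem 1(a) grows as $\kappa\to0$. Oldford (1983) showed by example that a high BP alone is an inadequate goal. That caution applies to the constructions, but it does not weaken the upper bounds.*

## 7 Appendix

In this section, we prove Theorems 2(b) and 3. Both use the theorem of Ramsey (1930). If the $m$-subsets of an infinite set are colored with finitely many colors, then some infinite subset has all its $m$-subsets of one color. Likewise, for each $n$ and each number of colors, every sufficiently large finite set has such a subset of size $n$.

**Proof of Theorem 2(b).** Let $m=d$, and suppose $g$ resists $k\ge m$ replacements although $2\binom{n-k}m<\binom nm$. Write $\omega_S(u)=N_S(X_Su)$, which is a seminorm on $\mathbb R^d$. Fix $V$ as in Section 4, and let $x_1,\dots,x_n$ be the rows of $X(\gamma,\sigma)$.

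*Step 1: auxiliary rows.* Fix $n$ auxiliary rows in general position, each with first coordinate $1$. Choose them so that, after the last coordinate is dropped, any $p$ of these rows and the rows of $V$ together are linearly independent. By Lemma 2, some $m$-set $B_0$ of auxiliary rows has $\omega_{B_0}(u_0)>0$. So there are $c>0$ and a ball $\Gamma_0$ about $0$ such that $\omega_{B_0}(u_\gamma)\ge c$ for $\gamma\in\Gamma_0$.

Let $H(\gamma,\sigma)$ be the maximum of $\ell_S$ over those $m$-sets of the $2n$ rows that contain at least one auxiliary row. At $\sigma=0$, the determinant of such a set is either a nonzero constant or a nonconstant affine function of $\gamma$. Hence $H(\gamma,0)<\infty$ almost everywhere. Choose $M$ so that

$$\Gamma=\{\gamma\in\Gamma_0:\ H(\gamma,0)<M-1\}$$

has positive measure. Each set in the maximum contains at most $p$ of the $x_i$. By (8), the measure of $\{\gamma\in\Gamma:H(\gamma,\sigma)>M\}$ therefore tends to zero as $\sigma\to0$. Consequently:

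($*$) For every integer $L$, any $L$ vectors $\sigma$ of sufficiently small norm admit a common $\gamma\in\Gamma$ with $H(\gamma,\sigma)\le M$.

*Step 2: three inequalities.* Let $\eta\in(0,1)$ be small, and let $C$ denote constants that do not depend on $\eta$, $\gamma$ or $\sigma$. Suppose that $\gamma\in\Gamma$, that $H(\gamma,\sigma)\le M$, and that $\|\sigma\|\le\eta$. Suppose also that the entries of $\sigma$ are positive and that, once sorted, each is at most $\eta$ times the next.

By (7), every $m$-set $S$ of the $x_i$ has $|\det X_S|\ge C^{-1}\max_{i\in S}\sigma_i$. The entries of $X_S$ are bounded, so

$$\|X_S^{-1}\|\le C\big/\max_{i\in S}\sigma_i. \tag{10}$$

In particular, all $2n$ rows are in general position. In the rest of the proof, $S$ denotes an $m$-set of the $x_i$.

First, apply Lemma 2 to the design formed by $S$ and $n-m$ auxiliary rows, with $B=S$. The left side is at least $\omega_S(u)$. On the right side the term of $S$ vanishes, and every other set contains an auxiliary row. Hence

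$$\omega_S(u)\le C\|u\|,\qquad u\in\mathbb R^d. \tag{11}$$

Second, apply Lemma 2 to the design formed by $B_0$ and $x_1,\dots,x_{n-m}$, with $B=B_0$ and $u=u_\gamma$. The left side is at least $c$. On the right side, a set that meets $B_0$ contributes at most $M\|\sigma\|$, and any other set $S$ contributes $\omega_S(u_\gamma)$. Hence

$$\sum_S\omega_S(u_\gamma)\ge c-C\eta. \tag{12}$$

Third, apply Lemma 2 to $X(\gamma,\sigma)$ with $u=u_\gamma$, where $B$ indexes the $k$ largest entries of $\sigma$. If $S$ meets $B$, then (10) and (11) give

$$N_S\big((\sigma-\sigma^B)_S\big)=\omega_S\big(X_S^{-1}(\sigma-\sigma^B)_S\big)\le C\eta,$$

and therefore $N_S((\sigma^B)_S)\ge\omega_S(u_\gamma)-C\eta$. If $S$ does not meet $B$, then $(\sigma^B)_S=0$. Hence

$$\sum_{S\cap B\ne\emptyset}\omega_S(u_\gamma)\le\sum_{S\cap B=\emptyset}\omega_S(u_\gamma)+C\eta. \tag{13}$$

*Step 3: equalizing the weights.* By (11), the values $\omega_S(u_\gamma)$ lie in a fixed bounded interval. Cut it into pieces of length at most $\eta$, and regard the pieces as colors. Choose $J$ so that every coloring of the $m$-subsets of a $J$-set with these colors has a homogeneous $n$-set.

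Consider the levels $\delta\eta,\delta\eta^2,\dots,\delta\eta^J$. By ($*$), we can choose $\delta>0$ and $\gamma\in\Gamma$ so that Step 2 applies to every $\sigma$ whose entries are $n$ distinct levels. For an $m$-set $E$ of levels, let $\bar\omega(E)$ be the average of $\omega_S(u_\gamma)$ over all $S$ and all ways of assigning the levels in $E$ to the entries of $\sigma_S$. By the choice of $J$, there are $n$ levels and a number $a\ge0$ such that $a\le\bar\omega(E)\le a+\eta$ for every $m$-set $E$ among them.

Average (12) and (13) over the $n!$ arrangements of these levels in $\sigma$. This gives

$$\binom nm a\ge c-C\eta,\qquad\Big\{\binom nm-2\binom{n-k}m\Big\}a\le C\eta .$$

The expression in braces is a positive integer. The two inequalities are therefore incompatible for small $\eta$. □

**Random marks.** For the rest of the appendix let $g\in\mathcal S_m$. Then

$$0\le w(X,r;u)\le\|u\|,\qquad w(X,r;-u)=w(X,-r;u). \tag{14}$$

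Let $F$ be $w$, or $F_T$ with $T\ge1$. Then $|F|\le\|u\|$, and $F$ is $1$-Lipschitz in $u$. Adding $X\theta$ to $r$ changes $F$ by at most $2\|\theta\|$.

We generate observations as follows. The rows of $V$ are independent, with first coordinate $1$ and the others independent standard normal. The vector $\gamma$ is uniform on the unit ball. Observation $i$ receives a *mark* $(\sigma_i,y_i)\in\mathbb R^2$ with law $\nu_i$. All these variables are independent. The design is $X=X(\gamma,\sigma)$ and the responses are the $y_i$. By (7), the design is almost surely in general position if all but at most $p$ of the $\nu_i$ have densities.

For $m$ observations, write

$$F[\nu_1,\dots,\nu_m]=\mathbb E\,F(X,y;u_\gamma).$$

This bracket is symmetric, affine in each argument, and at most $2$ in absolute value. An exponent denotes a repeated argument, and $\delta_0$ is the point mass at the origin. The next lemma says that $p$ very small marks cannot be distinguished from zero.

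**Lemma 3.** *Fix a law $Q$ with a density on $\mathbb R^2$, a constant $b$, and $j\le p$. Let $\Lambda$ be an invertible $2\times2$ matrix with $\|\Lambda\|\le b$. For integers $l\ge1$, let $A_l$ be the law of $\lambda^l\Lambda\xi$, where $\xi$ is standard normal in $\mathbb R^2$. Suppose each of $\nu_{j+1},\dots,\nu_m$ is either $Q$ or an $A_l$ with $l<\min\{l_1,\dots,l_j\}$. Then, as $\lambda\downarrow0$,*

$$F[A_{l_1},\dots,A_{l_j},\nu_{j+1},\dots,\nu_m]-F[\delta_0^j,\nu_{j+1},\dots,\nu_m]\to0,$$

*uniformly in $\Lambda$, in the levels, and in $T\ge1$.*

**Proof.** Let $I=\{1,\dots,j\}$, and let the first $j$ marks be $\lambda^{l_s}\Lambda\xi_s$, $s\in I$. Condition on $V$ and $\xi_1,\dots,\xi_j$. Put $t=V_I^+\sigma_I$ and $t'=V_I^+y_I$. Both are $O(\lambda)$, uniformly in $\Lambda$ and the levels. Define

$$\gamma'=\gamma+t,\qquad\sigma'=\sigma-Vt,\qquad y'=y-Vt'.$$

Then $X(\gamma',\sigma')=X(\gamma,\sigma)$, and the first $j$ new marks vanish. Also,

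$$|F(X,y;u_\gamma)-F(X,y';u_{\gamma'})|\le\|t\|+2\|t'\|.$$

Conditionally, $\gamma'$ and the remaining new marks are independent, and their laws are translates of the original laws. The law of $\gamma$ is shifted by $t$. The law of mark $i>j$ is shifted by $-\sum_{s\in I}c_{is}\lambda^{l_s}\Lambda\xi_s$, where the coefficients $c_{is}$ depend only on $V$.

For $\gamma$ and for marks with law $Q$, the total variation distance to the original law tends to zero, because translation is continuous in $L^1$. For a mark with law $A_l$, apply the map $(\lambda^l\Lambda)^{-1}$. The comparison is then between a standard normal law and its shift by a vector of norm at most $\lambda\sum_s|c_{is}|\,\|\xi_s\|$, so this distance also tends to zero.

Thus the difference of the two conditional expectations tends to zero, with the stated uniformity. It is bounded by $4$, and bounded convergence completes the proof. □

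**Proof of Theorem 3.** For a law $Q$ with a density, define

$$\Phi(Q)=\sum_{j\ge q}\pi_j\,w[\delta_0^{m-j},Q^j],\qquad\Phi^*=\sup_Q\Phi(Q).$$

Since $k\ge m$, we have $\pi_m>0$. Applying (6) to $n$ observations with marks from $Q$ gives $w[Q^m]>0$. Hence $0<\Phi^*\le2$.

The quantity $\Phi^*$ measures the strongest pull that outliers can exert through subsamples with at most $p$ retained observations. We show that the remaining subsamples must carry enough weight to balance it. We then show that outliers can imitate those subsamples.

*Step 1: choice of parameters.* Fix $\eta\in(0,1)$, and choose $Q$ with $\Phi(Q)>\Phi^*-\eta$. Choose $T\ge1$ so that

$$F_T[\delta_0^{m-j},Q^j]>w[\delta_0^{m-j},Q^j]-\eta,\qquad q\le j\le m .$$

For $0<\zeta\le1$, let $A_l$ be as in Lemma 3 with

$$\Lambda=\begin{pmatrix}1&0\\-T&\zeta\end{pmatrix}.$$

For a law $\nu$, let $\check\nu$ be its image under $(\sigma,y)\mapsto(\sigma,-y)$. The matrices $\Lambda$ are bounded uniformly in $\zeta$. We can therefore fix $\lambda$ so that the differences in Lemma 3 are less than $\eta$ in absolute value for all $\zeta$, both for $Q,A_l$ and for $\check Q,\check A_l$.

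By a diagonal argument, there is a sequence $\zeta\to0$ along which

$$w[\check A_{l_1},\dots,\check A_{l_{m-i}},\check Q^i] \tag{15}$$

converges for every $i<q$ and all distinct levels $l_1,\dots,l_{m-i}$. From now on $\zeta$ runs through this sequence. Apply Ramsey's theorem for $i=0,\dots,q-1$ in turn. We obtain an infinite set $\mathcal L$ of levels and numbers $a_0,\dots,a_{q-1}\in[0,2]$ such that the limit of (15) is within $\eta$ of $a_i$ whenever all the levels belong to $\mathcal L$.

*Step 2: balance.* Generate $n$ observations. Give $k$ of them marks with law $Q$. Give the other $n-k$ marks with laws $A_l$, using distinct levels from $\mathcal L$ and the same normal vectors $\xi$ for all $\zeta$. The design does not depend on $\zeta$ and is almost surely in general position.

Put $y^*=(y+T\sigma)/\zeta$. The entries of $y^*$ at the $n-k$ observations do not depend on $\zeta$. So all the samples $(X,y^*)$ arise from one sample by $k$ replacements. They have minimizers $\theta^*$ with $\|\theta^*\|\le R$, where $R$ does not depend on $\zeta$.

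Since $y=\zeta y^*-TXu_\gamma$, the point $\zeta\theta^*-Tu_\gamma$ minimizes $U_n$ for the sample $(X,y)$. As $U_n$ is $1$-Lipschitz,

$$\binom nm^{-1}\sum_SF_T(X_S,y_S;u_\gamma)=\frac{U_n(-Tu_\gamma)-U_n(0)}T\le\frac{\zeta R}T .$$

The left side is bounded. By Fatou's lemma, its expectation has upper limit at most zero as $\zeta\to0$.

If $S$ contains $j\ge q$ marks from $Q$, then Lemma 3 and the choice of $T$ show that its term has expectation at least $w[\delta_0^{m-j},Q^j]-2\eta$. If $S$ contains $i<q$ such marks, then (5) and (14) bound its term below by $-w(X_S,-y_S;u_\gamma)$. By (15), the expectation of that term has lower limit at least $-a_i-\eta$. Therefore

$$\Phi^*-3\eta\le\sum_{i<q}\pi_ia_i. \tag{16}$$

If $g\in\mathcal M_m$, then $w(X,r;u)=\|u\|$ at every design in general position. With $c=\mathbb E\|u_\gamma\|$, we then have $\Phi^*=c\,\mathbb P(K\ge q)$ and $a_i\le c+\eta$. Letting $\eta\to0$ in (16) gives $\mathbb P(K\ge q)\le\mathbb P(K<q)$. This is the second claim of the theorem.

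*Step 3: imitation.* Let $\mathcal L_0$ be a finite initial segment of $\mathcal L$, so long that $m$ independent uniform draws from it are distinct with probability at least $1-\eta$. Let $A$ be the uniform mixture of the laws $\check A_l$, $l\in\mathcal L_0$.

For $i<q\le j\le m$, consider $w[\delta_0^{m-j},A^{j-i},\check Q^i]$. Condition on the levels drawn for the $A$-marks, and suppose they are distinct. There are $m-j\le p$ zero marks. By Lemma 3, we may replace them, at a cost of at most $\eta$, by marks $\check A_l$ with distinct fixed levels from $\mathcal L\setminus\mathcal L_0$. The result is a bracket of the form (15).

Only finitely many such brackets occur. So we can fix $\zeta$ for which each is at least $a_i-2\eta$. Using $w\ge0$ when the drawn levels are not distinct, and $a_i\le2$, we obtain

$$w[\delta_0^{m-j},A^{j-i},\check Q^i]\ge a_i-5\eta,\qquad i<q\le j\le m .$$

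For $0\le t\le1$, the law $Q_t=t\check Q+(1-t)A$ has a density. Expand the bracket and discard the nonnegative terms with $i\ge q$. This gives

$$w[\delta_0^{m-j},Q_t^j]\ge\sum_{i<q}\binom ji t^i(1-t)^{j-i}(a_i-5\eta).$$

Each binomial probability integrates to $1/(j+1)$ over $t\in[0,1]$. Hence

$$\Phi^*\ge\int_0^1\Phi(Q_t)\,dt\ge\Big(\sum_{j\ge q}\frac{\pi_j}{j+1}\Big)\sum_{i<q}(a_i-5\eta).$$

Multiply by $\max_{i<q}\pi_i$ and use (16) to get

$$\Phi^*\max_{i<q}\pi_i\ge\Big(\sum_{j\ge q}\frac{\pi_j}{j+1}\Big)\big(\Phi^*-3\eta-5q\eta\big).$$

Letting $\eta\to0$ and dividing by $\Phi^*>0$ yields (9). □
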